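\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\calR}{\mathcal{R}}
\newcommand{\p}{\mathrm{P}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\Op}{\textnormal{\textsc{Op}}}
\newcommand{\Add}{\textnormal{\textsc{Add}}}
\newcommand{\Remove}{\textnormal{\textsc{Remove}}}
\newcommand{\Swap}{\textnormal{\textsc{Swap}}}
\newcommand{\RR}{\textnormal{$\calR$-\textsc{Op-Robustness-Radius}}}

\title{Robustness Radius of Approval-Based Multiwinner Rules:\\
  A Simpler Proof of the Complexity Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
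\maketitle

\begin{abstract}
  Faliszewski, Gawron, and Kusek classified the complexity of deciding
  whether a given number of approval additions, removals, or swaps can
  change the outcome of a multiwinner election. The problem is in $\p$
  for AV and SAV, is $\np$-hard for unit-decreasing Thiele rules (with
  the second weight bounded away from the first), and is
  $\np$-complete for GreedyCC, GreedyPAV, and Phragm\'en (with ties
  broken by a given order). We give a simpler proof of this
  classification. In particular, a single election and a single
  argument cover the last three rules and all three operations. In our
  hardness instances, every voter approves at most two candidates.
\end{abstract}

\section{Introduction}

In an approval-based multiwinner election, the voters mark the
candidates they like and a voting rule turns these ballots into a
committee of a prescribed size. Since a few marks may be missing or
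misplaced, one would like to know how many such errors an outcome can
withstand. Bredereck et al.~\cite{bre} formalized this question, for
ranked ballots, as the \textsc{Robustness Radius} problem. Faliszewski,
Gawron, and Kusek~\cite{fgk} determined its complexity for the standard
approval-based rules. We prove their classification with fewer
constructions and much less calculation.

\subsection{Robustness Radius and Voting Rules}

The problem has three variants, depending on whether approvals are
added, removed, or swapped (i.e., moved within a vote). The rules also
fall into three groups. Approval Voting (AV) and Satisfaction Approval
Voting (SAV) evaluate each candidate separately. Unit-decreasing Thiele
rules, such as Chamberlin--Courant (CC) and Proportional Approval
Voting (PAV), evaluate whole committees. Sequential rules, such as
GreedyCC, GreedyPAV, and Phragm\'en, fill the seats one at a time.

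The last group takes the most effort in~\cite{fgk}. Each of its rules
gets its own reduction from an exact cover problem. The election is
tuned so that, after a prescribed number of sets have been chosen, two
special candidates compete for a seat, and the winner reveals whether
these sets form a cover. The tuning depends on the arithmetic of the
rule. For Phragm\'en, it involves groups of $900n^{12}$ voters and a
comparison of six time points. The elections are then modified to
handle removals and swaps.

\subsection{Our Results}

We prove all the entries of Table~\ref{tab:results}. They make up the
classification of the decision problem in~\cite{fgk}, which we regard
as the main theorem of that paper. We do not revisit its separate
results on robustness levels and on counting.

\begin{table}[t]
  \centering
  \caption{Complexity of \textsc{Robustness Radius}. Each row holds for
    adding, for removing, and for swapping approvals. For Thiele rules,
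    the second weight is bounded away from the first; sequential rules
    use a given tie-breaking order.}
  \label{tab:results}
  \medskip
  \small
  \begin{tabular}{l|c|l|l}
    \toprule
    rules & complexity & proof in~\cite{fgk} & proof here \\
    \midrule
    AV, SAV & $\p$ & Thms.~4.1, 4.4 & Thm.~\ref{thm:av} \\
    unit-decreasing Thiele rules & $\np$-hard & Thm.~4.7
      & Thm.~\ref{thm:thiele} \\
    GreedyCC, GreedyPAV, Phragm\'en & $\np$-complete
      & Thms.~4.8--4.10, Cor.~4.11 & Thm.~\ref{thm:seq} \\
    \bottomrule
  \end{tabular}
\end{table}

Our main contribution concerns the sequential rules, and it rests on two
observations. First, once an election has enough single-candidate votes,
GreedyCC, GreedyPAV, and Phragm\'en fit one description. In each round,
they choose a candidate whose supporters have the largest total weight,
where a voter weighs $1$ until he or she is represented, and at most
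$1/2$ afterwards. Second, this description alone implies hardness. Our
reduction tests only \emph{whether} a candidate has a large group of
represented supporters, so their exact weights never matter. The same
election serves all nine combinations of a rule and an operation. After
changing one constant, it also serves every other greedy unit-decreasing
Thiele rule (under the same assumption on the second weight).

For the Thiele rules themselves, we observe that a known election for
\textsc{Independent Set} can replace the more involved construction
of~\cite{fgk}. For AV and SAV, one dynamic program replaces six case
analyses.

\subsection{Related Work}

The paper~\cite{fgk} grew out of two conference
papers~\cite{gf,fgk22}, and Misra and Sonar~\cite{ms} also proved
hardness for CC. From~\cite{fgk} we keep two ideas for the sequential
rules: The committee omits exactly one candidate, and voters come in
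groups so large that the operations can only resolve ties.

Janeczko and Faliszewski~\cite{jf} adapted the reductions
of~\cite{fgk22} to the detection of ties. Building on their work,
Bullinger et al.~\cite{bdlm} showed that it is $\np$-complete to decide
whether adding or removing one approval can change the outcome of
Phragm\'en, or of a greedy Thiele rule other than AV, if the rule
outputs the committees for \emph{all} ways of breaking ties. With a
given tie-breaking order, as here, a single operation can be checked by
brute force. Both papers retain the scheme of a tuned contest after a
prescribed number of rounds. In an axiomatic result, Bullinger et al.\
also treat sequential rules uniformly, through their behavior on votes
of size at most two and under replication of voters. Our
Lemma~\ref{lem:weights} is in a similar spirit, but is quantitative.

Representing the edges of a graph by voters, and adjusting approval
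scores with single-candidate votes, is a technique of Aziz et
al.~\cite{aziz}. The election in our Theorem~\ref{thm:thiele} is, up to
the numbers of voters, that of Janeczko and
Faliszewski~\cite[Proposition~3.1]{jf} and of Zech et
al.~\cite[Theorem~3.2]{zech}. We merely apply it to \textsc{Robustness
Radius}. Fitzsimmons et al.~\cite{fhh} and Yang~\cite{yang} exploit the
fact that, on elections of this kind, sequential rules begin by
selecting a maximal independent set. This fact also underlies our
Theorem~\ref{thm:seq}. The graph of literals and clauses that we use
there is a standard one in the study of maximal independent sets; see,
e.g., the works of Irving~\cite{irving} and of Chv\'atal and
Slater~\cite{cs} for close variants.

\section{Preliminaries}

We use the $\np$-completeness of two problems~\cite{gj}. In
\textsc{Independent Set}, we ask if a graph has $k$ pairwise nonadjacent
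vertices. In \textsc{3SAT}, we ask if a CNF formula with at most three
literals per clause is satisfiable.

\subsection{Elections and Rules}

An election $E=(C,V)$ has a candidate set $C$ and a list $V$ of voters.
The vote of $v \in V$ is the set $A(v)\subseteq C$ of the candidates
that $v$ approves. We call $v$ a \emph{supporter} of $c$ if
$c\in A(v)$, and a \emph{private voter} of $c$ if $A(v)=\{c\}$. A rule
$\calR$ maps $E$ and a committee size $k$ to a family $\calR(E,k)$ of
winning size-$k$ subsets of $C$.

\begin{description}
\item[AV and SAV.] Each supporter $v$ of a candidate gives this
  candidate one point under AV, and $1/|A(v)|$ points under SAV. All the
  committees with the largest total score win.

\item[Unit-Decreasing Thiele Rules.] Such a rule is given by
  polynomial-time computable weights
  $1=\omega_1>\omega_2\geq\cdots\geq\omega_k\geq 0$. A voter who
  approves $j$ members of a committee gives it
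  $\omega_1+\cdots+\omega_j$ points, and all the committees with the
  largest total score win. CC has weights $(1,0,\ldots,0)$ and PAV has
  weights $(1,1/2,\ldots,1/k)$.

\item[Greedy Unit-Decreasing Thiele Rules.] The committee is built in
  $k$ rounds. Each round adds a candidate who increases its Thiele score
  the most. GreedyCC and GreedyPAV use the weights of CC and PAV.

\item[Phragm\'en.] From time $0$ on, each voter earns money at unit
  rate. As soon as the supporters of an unselected candidate hold one
  unit in total, they spend all of it and the candidate is selected.
  Each purchase is a round, and there are $k$ rounds. (Candidates
  without supporters fill any leftover seats.)
\end{description}

By \emph{sequential rules} we mean those from the last two items. They
resolve ties using an order over $C$ that is part of the input, and they
compute their unique winning committee in polynomial time.

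The hardness proof for Thiele rules in~\cite{fgk} treats
$\lceil 3/(1-\omega_2)\rceil$ as a constant. We make the same assumption
for all unit-decreasing rules, greedy or not: There is an integer
$\lambda\geq 2$, independent of $k$, such that
\[
  \omega_2\leq 1-1/\lambda.
\]
This is automatic if $\omega_2$ does not depend on the committee
size.\footnote{Like the reduction in~\cite{fgk}, that in
  Theorem~\ref{thm:thiele} still runs in polynomial time if $\lambda$
  grows polynomially with $k$.}
For CC, PAV, their greedy variants, and Phragm\'en, we set $\lambda=2$.

\subsection{Robustness Notions}

An \Add{} operation inserts a candidate into one vote, a \Remove{}
operation deletes a candidate from one vote, and a \Swap{} operation
replaces a candidate in one vote by another who was not approved there.

\begin{definition}
  Fix a rule $\calR$ and $\Op\in\{\Add,\Remove,\Swap\}$. An instance of
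  \RR{} consists of an election $E$, a committee size $k$, and a budget
  $B$. It is a yes-instance if at most $B$ operations of type \Op{} can
  turn $E$ into an election $E'$ with $\calR(E',k)\neq\calR(E,k)$.
\end{definition}

We may assume that $B\leq |C|\cdot|V|$, because a vote that can be
reached at all can be reached with at most $|C|$ operations. Our
hardness proofs also apply if exactly $B$ operations are required, since
in the yes-instances we use the whole budget.

To treat the three operations together, we use the following term. To
\emph{shift a voter from $a$ to $b$} is to take a private voter of $a$
and change his or her vote to
\[
  \{a,b\} \text{ for \Add}, \qquad
  \emptyset \text{ for \Remove}, \qquad
  \{b\} \text{ for \Swap}.
\]
In each case this is one operation, and it increases the number of
supporters of $b$ minus the number of supporters of $a$.

\section{Complexity of the Robustness Radius Problems}

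Throughout this section, \Op{} is any one of \Add, \Remove, and \Swap.
The three subsections are independent of each other.

\subsection{AV and SAV: One Polynomial-Time Algorithm}

Under AV and SAV, a change of the outcome is witnessed by a pair of
candidates. Once this pair is fixed, the votes can be handled
separately.

\begin{theorem}\label{thm:av}
  If $\calR$ is AV or SAV, then \RR{} is in $\p$.
\end{theorem}

\begin{proof}
  Let $X$, $T$, and $Y$ consist of the candidates who belong to all, to
  some but not all, and to none of the winning committees. We find these
  sets by sorting: If the $k$-th and the $(k+1)$-st highest scores are
  equal, then $X$, $T$, and $Y$ hold the candidates above, at, and below
  this score. Otherwise, $X$ holds the top $k$ candidates and $T$ is
  empty. Hence, a modified election has a different outcome if and only
  if, for some two candidates $x$ and $y$, its value of
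  $\Delta=\score(y)-\score(x)$ satisfies one of these conditions:
  \begin{enumerate}
  \item $\Delta\geq 0$, and $x$ lies in an earlier set than $y$ in the
    order $X,T,Y$;
  \item $\Delta>0$, and $x,y\in T$.
  \end{enumerate}
  So it suffices to maximize $\Delta$ for each pair $x,y$.

  Define the type of a vote $A$ as $(A\cap\{x,y\},|A|)$. There are
  $O(|C|)$ types. The type of a vote determines both its contribution to
  $\Delta$ and the types that one operation can produce from it. Thus,
  breadth-first search over the types gives the largest contribution
  $g_i(j)$ of the $i$-th vote after at most $j$ operations. The largest
  achievable $\Delta$ is $F(|V|,B)$, where $F(0,b)=0$ and
  \[
    F(i,b)=\max_{0\leq j\leq b}\bigl(F(i-1,b-j)+g_i(j)\bigr).
  \]
  All the denominators divide $|C|!$, so this takes polynomial time.
\end{proof}

\subsection{Unit-Decreasing Thiele Rules: Hardness for One Operation}

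One operation can break a tie between two disjoint committees, but it
cannot close a gap of three points. We apply this to the election
of~\cite{jf,zech}.

\begin{theorem}\label{thm:thiele}
  Let $\calR$ be a unit-decreasing Thiele rule, with $\omega_2$ bounded
  away from $1$. Then \RR{} is $\np$-hard, even if $B=1$ and every voter
  approves at most two candidates.
\end{theorem}

\begin{proof}
  Take an instance $(G,k)$ of \textsc{Independent Set}, with $k\geq 2$.
  Form $G'$ by adding a set $D$ of $k$ new vertices, each adjacent to
  exactly the old ones. The size-$k$ independent sets of $G'$ are $D$
  and those of $G$. Our candidate set $C$ is the vertex set of $G'$, and
  the committee size is $k$. For each edge of $G'$, we create $3\lambda$
  voters who approve its endpoints. We then add private voters so that
  each candidate has $N=3\lambda|C|$ supporters. Every candidate gets at
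  least one private voter.

  An independent committee has score $kN$. Any other committee has score
  at most $kN-3\lambda(1-\omega_2)\leq kN-3$. If $G$ has no size-$k$
  independent set, then $D$ leads by at least three points. One
  operation changes each score by at most one, so $D$ remains the only
  winner. If $G$ has such a set $I$, then both $D$ and $I$ win. Shifting
  a voter from a member of $D$ to a member of $I$ puts $I$ strictly
  ahead of $D$, which changes the outcome.
\end{proof}

\subsection{GreedyCC, GreedyPAV, and Phragm\'en: One Reduction}

We call an election \emph{padded} if there is a number $M>0$ such that
every candidate has at least $M$ private voters and at most $2M$
supporters. In a given round, a voter is \emph{represented} if he or she
approves a candidate selected in an earlier round. The next lemma is all
that our reduction uses about the rules.

\begin{lemma}\label{lem:weights}
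  Consider a round of a sequential rule on a padded election. We can
  assign weight $1$ to each unrepresented voter, and a weight from
  $[0,1-1/\lambda]$ to each represented one, so that the candidate
  chosen in this round maximizes, among the unselected candidates, the
  total weight of supporters.
\end{lemma}

\begin{proof}
  For a greedy Thiele rule, give weight $\omega_{j+1}$ to each voter who
  approves $j$ selected candidates.

  For Phragm\'en, every purchase occurs at a time between $1/(2M)$ and
  $1/M$. Indeed, before $1/(2M)$ nobody's supporters have earned a unit,
  and by $1/M$ the private voters of an unselected candidate would have
  saved a unit on their own. Let $\tau$ be the time of the current
  purchase. Let each voter's weight be the money that he or she holds
  just before this purchase, divided by $\tau$. An unrepresented voter
  holds $\tau$. A represented one was left with nothing at some time at
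  least $1/(2M)\geq\tau/2$, and so holds at most $\tau/2$. Finally, the
  supporters of the chosen candidate hold one unit, and those of any
  other unselected candidate hold at most one unit.
\end{proof}

In our reduction, the rule first selects a truth assignment. If this
assignment satisfies the formula, then a special candidate $p$ comes
next. Otherwise, an unsatisfied clause comes next, and this represents
so many supporters of $p$ that $p$ is never selected.

\begin{theorem}\label{thm:seq}
  Let $\calR$ be Phragm\'en, GreedyCC, GreedyPAV, or any other greedy
  unit-decreasing Thiele rule with $\omega_2$ bounded away from $1$.
  Then \RR{} is $\np$-complete, even if every voter approves at most two
  candidates.
\end{theorem}

\begin{proof}
  For membership in $\np$, we guess the operations and run the rule
  twice. For hardness, let $\varphi$ be an instance of \textsc{3SAT}
  with $n\geq1$ variables and $m\geq 1$ clauses. We may assume that no
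  clause contains a literal together with its negation, so some
  assignment falsifies $\varphi$.

  \medskip\noindent\emph{The Election.}\quad
  The candidate set $C$ consists of the $2n$ literals, the $m$ clauses,
  and one more candidate $p$. The committee size is $k=|C|-1$, the
  budget is $B=n$, and the tie-breaking order is arbitrary. The voters
  come in \emph{blocks} of $3n$ identical ones:
  \begin{enumerate}
  \item For each variable $x$, there are $3\lambda$ blocks with vote
    $\{x,\neg x\}$. For each clause $K$ and each literal $\ell$ in $K$,
    there are $3\lambda$ blocks with vote $\{\ell,K\}$. Let $L$ be the
    total number of these blocks.
  \item For each clause $K$, there are $\lambda L$ blocks with vote
    $\{K,p\}$.
  \item Let $Q=L+m\lambda L$ be the number of blocks so far, and let
    $N=2Q+7$. We add blocks of private voters so that each literal is
    approved by $N$ blocks, each clause by $N-1$ blocks, and $p$ by
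    $N-2$ blocks.
  \end{enumerate}
  This election $E$ can be built in polynomial time.

  \medskip\noindent\emph{The Scores.}\quad
  Let $E'$ be any election that differs from $E$ in at most $n$ votes
  (possibly $E'=E$). In $E$, each candidate has at least $Q+5$ private
  blocks and at most $2Q+7$ blocks of supporters. The modified votes
  amount to at most a third of a block, so $E'$ is padded, with
  $M=3n(Q+4)$.

  Consider a round of $\calR$ on $E'$ and an unselected candidate $c$.
  Let the score $s(c)$ be the total weight of the supporters of $c$, as
  in Lemma~\ref{lem:weights}, divided by $3n$. Let $a(c)$ be the number
  of blocks whose vote in $E$ contains $c$, and let $b(c)$ be the number
  of those among them whose vote in $E$ also contains an already
  selected candidate. Then
  \begin{equation}\label{eq:score}
    a(c)-b(c)-\tfrac13 \;\leq\; s(c) \;\leq\;
    a(c)-b(c)/\lambda+\tfrac13 .
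  \end{equation}
  Indeed, an unmodified voter from these $a(c)$ blocks has a weight from
  $[0,1-1/\lambda]$ if his or her block counts toward $b(c)$, and has
  weight $1$ otherwise. As all weights lie in $[0,1]$, each of the at
  most $n$ modified voters causes an error of at most $1/(3n)$.

  Call $c$ \emph{free} if $b(c)=0$. By~\eqref{eq:score}, the score of a
  free candidate is within $1/3$ of $N$ for a literal, of $N-1$ for a
  clause, and of $N-2$ for $p$. A candidate who is not free has
  $b(c)\geq 3\lambda$, and so has score at most $N-3+1/3$. Therefore,
  the rule selects a free literal if there is one; failing that, a free
  clause; and failing that, $p$, if $p$ is free.

  \medskip\noindent\emph{The Outcome.}\quad
  While only literals have been selected, an unselected literal is free
  exactly if its negation is unselected. So the first $n$ rounds select
  one literal of each variable. Let $\sigma(E')$ be the assignment that
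  makes these literals true. After these rounds, no literal is free, $p$
  is free, and the free clauses are exactly those that $\sigma(E')$ does
  not satisfy. There are two cases:
  \begin{enumerate}
  \item If $\sigma(E')$ satisfies $\varphi$, then round $n+1\leq k$
    selects $p$.
  \item Otherwise, round $n+1$ selects a clause. From then on, for as
    long as $p$ is unselected, we have $b(p)\geq\lambda L$, whereas
    every other unselected candidate $c$ has $b(c)\leq L$.
    By~\eqref{eq:score},
    \[
      s(p)\;\leq\; N-2-L+\tfrac13 \;<\; N-1-L-\tfrac13 \;\leq\; s(c).
    \]
    Since $k=|C|-1$, such a candidate $c$ is available in every round.
    Hence, the winning committee is $C\setminus\{p\}$.
  \end{enumerate}

  \noindent\emph{Correctness.}\quad
  If $\varphi$ is unsatisfiable, then the second case applies to every
  $E'$, including $E$ itself. So $n$ or fewer operations cannot change
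  the outcome.

  Conversely, we can enforce any assignment $\sigma$ with exactly $n$
  operations. For each literal $\ell$ that is true under $\sigma$, shift
  a voter from $\neg\ell$ to $\ell$. In the resulting election $E'$,
  $\ell$ has more supporters than $\neg\ell$, and no vote contains
  literals of two different variables. Thus, in the round when the rule
  first selects one of $\ell$ and $\neg\ell$, all their supporters have
  weight $1$, and it selects $\ell$. This shows that
  $\sigma(E')=\sigma$. If $\varphi$ is satisfiable, then enforcing a
  satisfying assignment gives a committee with $p$, and enforcing a
  falsifying one gives a committee without $p$. At least one of the two
  differs from the winning committee of $E$.
\end{proof}

Enlarging the blocks shows that the \emph{radius}, i.e., the smallest
number of operations that change the outcome, is also hard to
approximate.

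\begin{corollary}
  Let $\calR$ be as in Theorem~\ref{thm:seq} and fix
  $0<\varepsilon<1$. Unless $\p=\np$, no polynomial-time algorithm
  approximates the radius for $\calR$ and \Op{} within a factor of
  $|V|^{1-\varepsilon}$.
\end{corollary}

\begin{proof}
  Let $q$ be the total number of blocks in the election above, and let
  $r=(3nq)^{\lceil 1/\varepsilon\rceil}$. Use blocks of $3r$ voters. Our
  analysis only required that the modified votes amount to at most a
  third of a block. So the radius is at most $n$ if $\varphi$ is
  satisfiable, and exceeds $r$ otherwise. Since
  $n|V|^{1-\varepsilon}=n(3rq)^{1-\varepsilon}\leq
  3nq\cdot r^{1-\varepsilon}\leq r$, the algorithm would distinguish
  these cases.
\end{proof}

\section{Conclusion and Further Work}

We have derived the classification of \textsc{Robustness Radius}
from~\cite{fgk} using one algorithm and two reductions, each of which
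handles all three operations at once. The hardness proof for sequential
rules applies to every rule that satisfies Lemma~\ref{lem:weights}, so
it would be interesting to find further rules with this property. One
may also ask whether the counting results of~\cite{fgk} can be
simplified in a similar way.

\end{document}
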